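# Exact Reconstruction Limits for Sign-Invariant Convex Penalties on a Quantized Signal Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized modified basis pursuit (reg-mod-BP) uses an estimate of $k$ signal values through an $\ell_\infty$ constraint. We determine how many measurements can be saved by replacing this constraint with any sign-invariant convex penalty, designed jointly with the measurement matrix. Let the estimation errors be independent and uniform on $2K+1$ equally spaced levels centered at zero, with $K$ fixed, and let the cost of support misses be $o(k)$. Then reg-mod-BP needs about $pk$ measurements, where $p=2K/(2K+1)$. We prove that, for every matrix and every sign-invariant convex penalty, recovery from $(p-\epsilon)k$ measurements typically has a Renegar condition number of order at least $\sqrt k$. Exact recovery itself fails with high probability if the penalty is separable or permutation-invariant, or if the matrix is Gaussian or Bernoulli. Without these further restrictions, the optimal number for sign-invariant penalties is $(p/2+o(1))k$. An explicit, ill-conditioned linear program attains it.

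## I. Introduction

This work asks whether the $\ell_\infty$ constraint of reg-mod-BP [1] is the best convex way to use an erroneous estimate of the signal values. Reg-mod-BP adds this constraint to modified compressive sensing (mod-CS) [2], which uses only a support estimate $T$. Lu and Vaswani [1] showed that active constraints can weaken the exact recovery conditions, and that such constraints occur when signals are quantized. They also reported from simulations that an $\ell_2$ penalty saves no measurements and that an $\ell_2$ constraint saves few. We consider all convex penalties that depend only on the magnitudes of the deviations from the estimate, together with all matrices.

The performance of the box constraint is well understood. Donoho and Tanner [3] counted the faces of a projected hypercube, and Keiper et al. [4] studied box-constrained recovery of finite-valued signals. For a fixed penalty and a Gaussian matrix, the threshold is the statistical dimension of the descent cone [5], [6]. Other penalties for discrete signals include sums of absolute values [7].

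Less is known about whole classes of penalties. The closest work is that of Celentano and Montanari [8]. They lower bound the asymptotic error for i.i.d. Gaussian matrices, over convex penalties that do not depend on the matrix and satisfy a bounded width condition. Tan, Yang and Rush [9] treat right-rotationally invariant matrices and a class of separable penalties. Traonmilin, Gribonval and Vaiter [10] study optimal regularizers under criteria based on uniform recovery.

The results of [8], [9] cover noise and general priors, which we do not. For exact recovery with quantized errors, we go beyond them in three ways. Our bounds hold for deterministic matrices in finite dimensions, they need no width condition, and the penalty may be tuned to the matrix. In this generality the box threshold can in fact be beaten, and we find the exact factor.

Sec. II defines the programs. Sec. III gives the results and the key lemmas. Sec. IV applies them to the quantized model of [1], and Sec. V concludes.

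### A. Notation and Problem Definition

We use $'$ for transpose, $\|\cdot\|$ for the Euclidean or induced 2-norm, and $\|z\|_0$ for the number of nonzero entries of $z$. A set subscript selects entries of a vector or columns of a matrix. We write $\mathrm{ch}(z)$ for the number of sign changes in $z$ after its zeros are deleted.

We observe $y=Ax$, where $A$ is $n\times m$ and $1\le n<m$. We are given $T=\{1,\dots,k\}$ and an estimate $\hat\mu_T$ of $x_T$. The number of misses is $u=\|x_{T^c}\|_0$. The signal $x$ is fixed, and the error
$$z:=x_T-\hat\mu_T$$
is random. We take the quantization step to be one and assume the following throughout.

*The entries of $z$ are independent and lie in $\{-K,\dots,K\}$, and each $P(z_i=j)$ is a non-increasing function of $|j|$.*

In the *uniform model*, every $z_i$ is uniform on $\{-K,\dots,K\}$.

## II. Convex Penalties on the Estimate Error

For a convex function $\phi:\mathbb R^k\to\mathbb R\cup\{+\infty\}$, consider
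$$\min_\beta\ F(\beta):=\|\beta_{T^c}\|_1+\phi(\beta_T-\hat\mu_T)\quad\text{subject to}\quad y=A\beta. \tag{1}$$
Mod-CS is the case $\phi=0$. Reg-mod-BP is the case where $\phi$ is zero on $[-K,K]^k$ and infinite elsewhere. Both $A$ and $\phi$ may depend on $T$, on the law of $z$, and on each other, but not on $z$. Let $p_{\rm exact}$ be the probability, over $z$, that $F(x)$ is finite and $x$ is the unique minimizer of (1).

We call $\phi$ *sign-invariant* if it depends only on the absolute values of its arguments. Examples include weighted $\ell_q$ norms, sorted $\ell_1$ norms, group norms, and constraints on any of these.

Some restriction of this kind is needed. Let $B$ be the single row with entries $(2K+1)^{i-1}$, and let $\phi$ be the convex envelope of the values $(Bz)^2$ on the grid. Every grid point $z$ is then recovered from the one number $Bz$, because $\phi$ encodes a lookup table.

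We measure conditioning by the minimum conic singular value
$$\sigma:=\inf\{\|Ah\|/\|h\|:\ h\ne0,\ F(x+h)\le F(x)\}.$$
This is the distance from $A$, in operator norm, to the matrices for which (1) fails to recover $x$. The ratio $\|A\|/\sigma$ is Renegar's condition number [11]. The standard bound on the error under measurement noise is proportional to $1/\sigma$ [5].

## III. Exact Reconstruction Limits

### A. Main Results

The first result says that well-conditioned recovery costs one measurement per wrong entry of the estimate.

**Theorem 1 (Conditioning).** *For every $A$, every sign-invariant convex $\phi$ and every $0<\gamma<1$,*
$$P\big(\sigma>\gamma\|A_T\|\big)\le 2\,\mathbb E\exp\Big(-\frac{\gamma^2}{8}\,(\|z\|_0-n)_+\Big). \tag{2}$$
*The bound also holds for every convex $\phi$ if, after $\phi$ is chosen, the columns of $A_T$ are multiplied by independent uniform signs that are independent of $z$.*

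In the next two settings, exact recovery has essentially the same cost, however poor the conditioning. Call $J\subseteq T$ *$\theta$-spread* if $|J|>n$ and
$$\|A_J'w\|_1\ge\theta\sqrt k\,\|A_T'w\|\quad\text{for all }w\in\mathbb R^n.$$

**Theorem 2 (Spread matrices).** *Let $A_T$ have rank $n$, and let $0<\eta,\theta<1$. Form $J_0$ by deleting each element of $\mathrm{supp}(z)$ independently with probability $\eta$. Let $\delta$ be the probability that $J_0$ is not $\theta$-spread. For every sign-invariant convex $\phi$,*
$$p_{\rm exact}\le2\delta+3\exp(-\eta^2\theta^4k/200).$$

**Theorem 3 (Separable or permutation-invariant penalties).** *Let $A$ be arbitrary, and let $\phi$ be convex but not necessarily sign-invariant.*

1. *If $\phi$ is a sum of functions of single coordinates, then $p_{\rm exact}\le P(\|z\|_0\le n)$.*
2. *If $\phi$ is invariant under permutations of the coordinates, then $p_{\rm exact}\le P(\|z\|_0\le n+2K)$.*

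Outside these settings, the cost can drop to half a measurement per wrong entry, and no further.

**Theorem 4 (The exact optimum).**

1. *For every $A$ and every sign-invariant convex $\phi$, $p_{\rm exact}\le P(\mathrm{ch}(z)<n)$.*
2. *There are an explicit $n\times k$ integer matrix $B$ and a sign-invariant polyhedral convex $\phi$ such that every $z\in\{-K,\dots,K\}^k$ with $\mathrm{ch}(z)<n$ uniquely minimizes $\phi$ on $\{\zeta:B\zeta=Bz\}$. Thus $A=[B\ \ 0]$ attains the bound in part 1 when $u=0$.*
3. *Let the $z_i$ be identically distributed with $P(z_i\neq0)=p$, and fix $K$, $p$ and $\epsilon>0$. For large $k$, there are a matrix with at most $(p/2+\epsilon)k$ rows and a sign-invariant convex penalty that recover $z$ in this way with probability at least $1-1/k$. The program is a linear program of bit size polynomial in $k$.*

**Remark 1 (Comparison with reg-mod-BP).** Take the uniform model with $u=0$, $n<k$ and $A_T$ in general position. Given that $a$ constraints are active, reg-mod-BP succeeds with probability $P(\mathrm{Bin}(a-1,\frac12)\ge k-n)$ if $a>k-n$ [3]. So, for every $a$, it succeeds with probability at least $P(\mathrm{Bin}(a,\frac12)>k-n)$. Averaging over $a\sim\mathrm{Bin}(k,\frac2{2K+1})$ gives $p_{\rm exact}\ge P(\|z\|_0\le n-1)$. By Theorem 3, whatever the matrix, a separable penalty saves at most one measurement over this, and a permutation-invariant penalty saves at most $2K+1$.

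**Remark 2 (Misses).** The lower bounds perturb only $\beta_T$, so they hold for every $u$. To handle misses in Theorem 4, use a block diagonal matrix whose second block lets basis pursuit recover all $u$-sparse vectors. This takes $O(u\log(em/u))$ additional rows [12].

### B. Proof of Theorems 1 and 2: Key Lemmas

Each allowed law of $z_i$ is a mixture of uniform laws on sets $\{-K_i,\dots,K_i\}$ with $0\le K_i\le K$. Our upper bounds on probabilities are preserved under mixing. We therefore prove them for $z$ uniform on
$$Q:=\prod_{i\in T}\{-K_i,\dots,K_i\}.$$

The idea is to cover most of $Q$ by disjoint cells, each with one long null vector that is feasible throughout the cell. For $J\subseteq T$ and $\tau\in\{\pm1\}^k$, define
$$C(J,\tau):=\{z\in Q:\ z_i=\tau_iK_i\text{ if and only if }i\notin J\}.$$
This cell has $\prod_{i\in J}2K_i$ points, so
$$P\big(z\in C(J,\tau)\big)=P(\mathrm{supp}(z)=J). \tag{3}$$

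**Lemma 1.** *Let $B$ be $n\times k$, $b\in\mathbb R^n$ and $\varepsilon>0$. If $b=0$, let $\mathcal J$ consist of all $J$ with $|J|\ge n$. Otherwise, let it consist of all $J$ with $w'b<\|B_J'w\|_1$ for every $w\ne0$. There are $d^J\in[-1,1]^k$ and $\tau^J\in\{\pm1\}^k$, for $J\in\mathcal J$, such that*

1. *$d^J$ has support $J$, and $\tau_i^J=\mathrm{sgn}(d_i^J)$ for $i\in J$;*
2. *$\|Bd^J-b\|\le\varepsilon$ and $\|d^J\|^2\ge|J|-n$;*
3. *the cells $C(J,\tau^J)$ are pairwise disjoint.*

The proof is in Appendix A. Its complementarity argument is the one behind unique sink orientations of cubes [13], [14].

The second lemma shows that $d^J$ is typically within a bounded distance of a descent step, even though it is long.

**Lemma 2.** *Let $z$ be uniform on a nonempty cell $C(J,\tau)$. Let $d$ vanish outside $J$ and satisfy $0\le\tau_id_i\le1$ on $J$. Let $S$ be a diagonal matrix of independent uniform signs, independent of $z$. For every convex $\phi$ and $t>0$, with probability at least $1-2e^{-t^2/8}$ there is an $h$ with*
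$$\|h-d\|\le t\quad\text{and}\quad\phi(S(z+h))\le\phi(Sz).$$
*If $\phi$ is sign-invariant, $S$ can be omitted.*

The proof is in Appendix B. It uses Talagrand's convex distance inequality [15].

### C. Proof of Theorems 1 and 2

*Proof of Theorem 1.* Apply Lemma 1 with $B=A_T$ and $b=0$. On the cell of a set $J$ with $|J|>n$, apply Lemma 2 with $t=\gamma\sqrt{|J|-n}\le\gamma\|d^J\|$.

The resulting $h$ is nonzero, and the sine of its angle with $d^J$ is at most $\gamma$. Hence $h=\lambda d^J+h^\perp$, where $\|h^\perp\|\le\gamma\|h\|$ and $|\lambda|\le\|h\|/\|d^J\|\le\|h\|$. It follows that
$$\|Bh\|\le(\gamma\|B\|+\varepsilon)\|h\|.$$
Extending $h$ by zeros on $T^c$ shows that $\sigma\le\gamma\|B\|+\varepsilon$. Since the cells are disjoint, (3) gives
$$P(\sigma>\gamma\|B\|+\varepsilon)\le1-\sum_{|J|>n}P(\mathrm{supp}(z)=J)\big(1-2e^{-\gamma^2(|J|-n)/8}\big).$$
This is at most the right side of (2). Now let $\varepsilon\to0$.

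For the last claim, write $A_T=BS$. The vector $Sz$ has the law of $z$ and is independent of $S$. Apply the same argument to $B$ and $Sz$. It gives an $h$ with $\phi(z+Sh)\le\phi(z)$, and $A_TSh=Bh$. $\blacksquare$

*Proof of Theorem 2.* Let $B=A_T$. Let $R$ contain each index with probability $\eta$, independently of each other and of $z$, so that $J_0=\mathrm{supp}(z)\setminus R$. Define $\xi_i=\frac\theta2\mathrm{sgn}(z_i)$ for $i\in R$, and $\xi_i=0$ otherwise. We bound $v'\xi$ from both sides, where $v$ is a dual certificate.

*Lower bound.* Suppose that $x$ is recovered and that $\mathrm{supp}(z)$ is $\theta$-spread. The second condition fails with probability at most $\delta$, because supersets of spread sets are spread.

The convex set $D=\{h:\phi(z+h)\le\phi(z)\}$ meets $\ker B$ only at zero. By sign invariance and convexity, $D$ contains each step that sets one entry of $z$ to zero. Its span therefore has dimension greater than $n$ and meets $\ker B$ nontrivially. So zero is not in the relative interior of $D$, and that relative interior is disjoint from $\ker B$.

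By separation, there is a unit vector $v=B'w$ with $v'h\le0$ on $D$. Choose it as a function of $z$ alone. The steps just mentioned give $v_iz_i\ge0$, so
$$v'\xi=\tfrac\theta2\|v_{R\cap\mathrm{supp}(z)}\|_1.$$
Given $z$, this $\ell_1$ norm has mean at least $\eta\theta\sqrt k$. By Hoeffding's inequality, except with probability $e^{-\eta^2\theta^2k/2}$,
$$v'\xi\ge\eta\theta^2\sqrt k/4. \tag{4}$$

*Upper bound.* Condition on $R$ and $z_R$, and set $b=B\xi$. For every spread $J\subseteq T\setminus R$ and every $\tilde w\ne0$,
$$\tilde w'b\le\tfrac\theta2\sqrt k\,\|B'\tilde w\|<\|B_J'\tilde w\|_1.$$
Thus all these sets belong to $\mathcal J$ when Lemma 1 is applied to $B_{T\setminus R}$ and $b$. Apply Lemma 2 on their cells with $t=\eta\theta^2\sqrt k/5$, holding the coordinates in $R$ fixed. By (3), except with total probability $\delta+2e^{-t^2/8}$, there are $d$ and $h\in D$ with $\|B(d-\xi)\|\le\varepsilon$ and $\|h-d\|\le t$. Then
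$$v'\xi\le v'd+\varepsilon\|w\|\le t+\varepsilon\|w\|.$$
Since $B$ has rank $n$, $\|w\|$ is bounded independently of $z$. For small $\varepsilon$ this contradicts (4). So recovery requires one of the exceptional events, and adding their probabilities proves the theorem. $\blacksquare$

Theorems 3 and 4 are proved in Appendices C and D.

## IV. The Uniformly Quantized Model

The first experiment of [1] uses the uniform model on the correctly estimated part of the support. On the extras in $T$ it excludes the error value zero. One can condition on those entries and apply our lower bounds to the rest.

**Corollary 1.** *Consider the uniform model with $K\ge1$ fixed and $k\to\infty$. Put $p=2K/(2K+1)$ and fix a small $\epsilon>0$.*

1. *Let $n\le(p-\epsilon)k$.*
   - *(a) Uniformly over all $A$ and all sign-invariant convex $\phi$, $\sigma=O(\|A_T\|/\sqrt k)$ in probability.*
   - *(b) Uniformly over all $A$ and all separable or permutation-invariant convex $\phi$, $p_{\rm exact}\to0$.*
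   - *(c) If $A$ has i.i.d. standard Gaussian or uniform $\pm1$ entries, the supremum of $p_{\rm exact}$ over all sign-invariant convex $\phi$ tends to zero in probability.*
2. *Let $n=\lceil(p+\epsilon)k\rceil$ and $u\log(em/u)=o(k)$, and let $A$ be Gaussian. With probability tending to one, reg-mod-BP recovers $x$ and has $\sigma\ge c\|A_T\|$, where $c>0$ depends only on $\epsilon$ and $K$.*
3. *If $n\le(p/2-\epsilon)k$, then $p_{\rm exact}\to0$ uniformly over all $A$ and all sign-invariant convex $\phi$. If $n\ge(p/2+\epsilon)k$ and $u\log(em/u)=o(k)$, then some such pair has $p_{\rm exact}\to1$.*

*Proof.* In probability, $\|z\|_0/k\to p$ and $\mathrm{ch}(z)/k\to p/2$. So parts 1(a), 1(b) and 3 follow from Theorems 1, 3 and 4 and Remark 2.

For 1(c), we may take $n=\lfloor(p-\epsilon)k\rfloor$, since adding rows preserves recovery. We use the following result of [16]. For each $\alpha>0$ there is a $c_\alpha>0$ such that an $N\times n$ matrix $\Gamma$ from either ensemble, with $N\ge(1+\alpha)n$, satisfies $\|\Gamma w\|_1\ge c_\alpha N\|w\|$ for all $w$, with probability tending to one.

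Take $\eta=\epsilon/2$. With probability tending to one, $|J_0|\ge(1+\epsilon/2)n$ and $\|A_T\|\le3\sqrt k$. Since $J_0$ is independent of $A$, it is then $\theta$-spread for a constant $\theta>0$, and $A_T$ has rank $n$, again with probability tending to one. Hence $\delta\to0$ in probability over $A$. The bound of Theorem 2 does not depend on $\phi$, so 1(c) follows.

Part 2 is a standard computation. The descent cone of reg-mod-BP lies in the product of two cones. One is the tangent cone of the box, whose statistical dimension is $k-a/2=pk+o(k)$, where $a$ counts the active constraints. The other is the $\ell_1$ descent cone, whose statistical dimension is $O(u\log(em/u))$ [5], [6]. For a cone of statistical dimension $s$, Gordon's inequality gives $\sigma\ge\sqrt{n-1}-\sqrt s-t$ with probability at least $1-e^{-t^2/2}$ [5]. Take $t=k^{1/4}$ and use $\|A_T\|=O(\sqrt k)$. $\blacksquare$

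For the two alphabets used in [1], $K=2$ and $K=5$, the rates $n/k$ of reg-mod-BP are $4/5$ and $10/11$. The optimal rates for sign-invariant penalties are $2/5$ and $5/11$. These are limits with negligible misses, so they do not predict the small-scale simulations of [1].

## V. Conclusions

For uniformly quantized errors and few misses, reg-mod-BP has the best measurement rate among all well-conditioned pairs of a matrix and a sign-invariant convex penalty. If only exact recovery is required, the rate can be improved by a factor of exactly two. The construction that achieves this uses very large coefficients and is not meant for practice. It shows that the conditioning requirement cannot be dropped. We do not know whether the $\sqrt k$ lower bound on the condition number is sharp.

## Appendix

### A. Proof of Lemma 1

Replace $B$, and then $b$, by nearby values, and choose $g\in\mathbb R^k$, so that all entries of $(B,b,g)$ are algebraically independent over $\mathbb Q$. We can do this so that
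$$\max\ g'd\quad\text{subject to}\quad Bd=b,\quad d_{T\setminus J}=0,\quad\|d\|_\infty\le1 \tag{5}$$
is feasible for every $J\in\mathcal J$. If the original $b$ is zero, any $n$ columns of the new $B$ are independent, and it suffices to take the new $b$ small. Otherwise, note that feasibility is equivalent to $w'b\le\|B_J'w\|_1$ for all unit $w$, and the strict inequalities survive a small perturbation. For a small enough perturbation, every feasible $d$ has residual at most $\varepsilon$ for the original data.

Let $d=d^J$ solve (5). By linear programming duality, there is a vector $r=g-B'w$ with
$$r_id_i=|r_i|\quad\text{for all }i\in J.$$
By algebraic independence, any $n+1$ columns of $B$ with the row $g'$ appended are independent. So $r$ has at most $n$ zero entries.

Let $Z=\{i\in J:r_i=0,\ d_i\ne0\}$. The vector
$$b-\sum_{i\in J:\,r_i\ne0}\mathrm{sgn}(r_i)B_i$$
lies in the span of $B_Z$. If $|Z|<n$, a minor vanishes, which gives a nontrivial integer polynomial relation among the entries of $(B,b)$. Hence $|Z|=n$.

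It follows that $d$ has support exactly $J$, that $|d_i|=1$ on $J\setminus Z$, and that $r_i\ne0$ outside $J$. Set $\tau_i=\mathrm{sgn}(d_i)$ on $J$ and $\tau_i=\mathrm{sgn}(r_i)$ outside $J$. This proves parts 1 and 2.

For part 3, suppose that $z\in C(J,\tau)\cap C(\tilde J,\tilde\tau)$, and let $\tilde d=d^{\tilde J}$. For $i\in\tilde J\setminus J$ we have $z_i=\tau_iK_i\ne\tilde\tau_iK_i$, so $r_i\tilde d_i<0$. Since $B\tilde d=Bd$,
$$g'(\tilde d-d)=\sum_{i\in J}(r_i\tilde d_i-|r_i|)+\sum_{i\in\tilde J\setminus J}r_i\tilde d_i\le0,$$
with strict inequality unless $\tilde J\subseteq J$. In the same way, $g'(d-\tilde d)\le0$, with strict inequality unless $J\subseteq\tilde J$. Therefore $J=\tilde J$. $\blacksquare$

### B. Proof of Lemma 2

We use the following case of [15, Theorem 4.1.1]. If $\omega$ is uniform on $\{0,1\}^J$ and $G$ is a nonempty subset of this cube, then
$$\mathbb E\exp\big(\mathrm{dist}(\omega,\mathrm{conv}\,G)^2/4\big)\le1/P(\omega\in G). \tag{6}$$

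For $i\in J$, the variable $\tau_iz_i$ is uniform on $\{-K_i,\dots,K_i-1\}$. Hence $(S_{ii}z_i,\ S_{ii}(z_i+\tau_i))$ is a uniformly random *ordered* pair of adjacent integers in $[-K_i,K_i]$. These pairs are independent.

Condition on the unordered pairs $\{a_i,a_i+1\}$ for $i\in J$, and on $S_{ii}$ for $i\notin J$. Then
$$(Sz)_J=a+\omega,\qquad(S(z+d))_J=a+\bar\omega,\qquad\bar\omega_i=\omega_i+|d_i|(1-2\omega_i),$$
where $\omega$ is uniform on $\{0,1\}^J$. For $\zeta\in\mathbb R^J$, let $\psi(\zeta)$ be the value of $\phi$ at the vector that equals $a+\zeta$ on $J$ and $Sz$ elsewhere. The function $\psi$ is convex.

Put $\alpha=e^{-t^2/8}$. Let $c\le+\infty$ be the smallest value with $P(\psi(\omega)\le c)\ge\alpha$, and let $G$ be the set of cube vertices where $\psi\le c$. Then $P(\psi(\omega)<c)<\alpha$.

Obtain $\tilde\omega$ by flipping each $\omega_i$ independently with probability $|d_i|$. Then $\tilde\omega$ is uniform and $\bar\omega=\mathbb E[\tilde\omega\mid\omega]$. The integrand in (6) is convex, so by Jensen's inequality (6) also holds with $\bar\omega$ on the left. By Markov's inequality,
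$$P\big(\mathrm{dist}(\bar\omega,\mathrm{conv}\,G)>t\big)\le e^{-t^2/4}/\alpha=\alpha.$$
Thus, with probability at least $1-2\alpha$, some $\omega^*\in\mathrm{conv}\,G$ satisfies $\|\omega^*-\bar\omega\|\le t$ and $\psi(\omega^*)\le c\le\psi(\omega)$. Extend $\omega^*-\omega$ by zeros outside $J$, and take $h=S(\omega^*-\omega)$. $\blacksquare$

### C. Proof of Theorem 3

We first record a version of the classical region count. Let $\Omega\subseteq\mathbb R^N$ be open and convex. For each $i\le k$, take at most $2K_i$ hyperplanes that are pairwise disjoint within $\Omega$. Together they cut $\Omega$ into at most
$$\sum_{|J|\le N}\ \prod_{i\in J}2K_i=|Q|\,P(\|z\|_0\le N) \tag{7}$$
regions. Indeed, each hyperplane $H$ of the last family adds at most as many regions as the earlier families form in $H\cap\Omega$. So the maximal counts satisfy $r(k,N)\le r(k-1,N)+2K_k\,r(k-1,N-1)$, with $r(0,N)=r(k,0)=1$. Induction gives (7).

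Let $B=A_T$, and suppose that recovery succeeds for the error $z$. Let $G$ be the set of points of $\{-K,\dots,K\}^k$ where $\phi$ is finite. Consider the linear program that minimizes $\sum_\zeta\lambda_\zeta\phi(\zeta)$ over probability vectors $\lambda$ on $G$ with $B\sum_\zeta\lambda_\zeta\zeta=Bz$. By convexity and unique recovery, the point mass at $z$ is optimal, and every optimal $\lambda$ has mean $z$.

Replace $\phi$ by $\phi_\varepsilon=\phi+\varepsilon\|\cdot\|^2$. For small $\varepsilon>0$, the point mass becomes the unique optimum. One $\varepsilon$ works for all recovered $z$, because there are finitely many. By strict complementarity, there is a $v=B'w$ such that $z$ uniquely minimizes $\phi_\varepsilon(\zeta)-v'\zeta$ on $G$.

*Part 1.* Write $\phi_\varepsilon(\zeta)=\sum_i\phi_i(\zeta_i)$. The finite increments $\phi_i(j+1)-\phi_i(j)$, for $-K_i\le j<K_i$, are strictly increasing. The entry $v_i$ equals none of them, and its position among them determines $z_i$. So distinct recovered points of $Q$ give vectors $w$ in distinct regions of an arrangement in $\mathbb R^n$, with at most $2K_i$ parallel hyperplanes for each $i$. Apply (7) with $N=n$.

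*Part 2.* Exchanging two entries of $z$ shows that $z_i<z_l$ implies $v_i<v_l$. Hence there are numbers $c_{-K}<\dots<c_{K-1}$, different from all entries of $v$, such that $z_i>j$ if and only if $v_i>c_j$.

Let $\Omega\subset\mathbb R^{n+2K}$ be the set of pairs $(w,c)$ with $c$ strictly increasing. For fixed $i$, the hyperplanes $\{B_i'w=c_j\}$, $-K_i\le j<K_i$, are pairwise disjoint in $\Omega$. The region containing $(w,c)$ determines $z$. Apply (7) with $N=n+2K$. $\blacksquare$

### D. Proof of Theorem 4

*Part 1.* Condition on the magnitudes of the entries of $z$. We may assume that $J=\mathrm{supp}(z)$ has size $s\ge1$. Shrinking entries toward zero does not increase $\phi$. So recovery implies that the vectors $\mathrm{sgn}(z_i)A_i$, $i\in J$, have no nontrivial nonnegative linear dependence. By Gordan's theorem, $\mathrm{sgn}(z_J)=\mathrm{sgn}(A_J'w)$ for some $w$.

There are at most $2\sum_{j<n}\binom{s-1}j$ such sign patterns [17]. This is exactly the number of patterns with fewer than $n$ sign changes. Since $\mathrm{sgn}(z_J)$ is uniform, part 1 follows.

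*Part 2.* We combine the usual polynomial certificate for Vandermonde matrices with a lexicographic ordering of the magnitudes. Set
$$L=(2k)^{n-1},\qquad M=4KL+1,\qquad\Lambda=M^{k+1},\qquad B_{li}=i^{\,l-1}M^i.$$
On the grid $\{-K,\dots,K\}^k$, define
$$f(z)=\Lambda^{\mathrm{lex}(z)},\qquad\mathrm{lex}(z)=\sum_{i=1}^k|z_i|(K+1)^{i-1}.$$
Let $\phi$ be the convex envelope of $f$. That is, $\phi(\zeta)$ is the least mean of $f$ over distributions on the grid with mean $\zeta$. It is polyhedral and sign-invariant.

Suppose that $\mathrm{ch}(z)<n$. Let $I$ be the set of positions of the last nonzero entry before each sign change. With the right overall sign, the polynomial $\pi(t)=\pm\prod_{j\in I}(2t-2j-1)$ has the sign of $z_i$ at every $i\in\mathrm{supp}(z)$. Its degree is less than $n$, and $1\le|\pi(i)|\le L$ for $i\in T$. So the vector with entries $v_i=M^i\pi(i)$ lies in the row space of $B$.

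We claim that every grid point $\tilde z\ne z$ satisfies
$$f(\tilde z)-f(z)>f(z)\,v'(\tilde z-z). \tag{8}$$
We use the bound $2KL\sum_{i<j}M^i\le M^j/2$.

If $\mathrm{lex}(\tilde z)>\mathrm{lex}(z)$, the left side of (8) is at least $(\Lambda-1)f(z)$. The right side is at most $\Lambda f(z)/2$, which is smaller.

Otherwise, let $j$ be the last index at which $\tilde z$ and $z$ differ. Then $|\tilde z_j|\le|z_j|$, so $z_j\ne0$ and $(\tilde z_j-z_j)\,\mathrm{sgn}(z_j)\le-1$. Hence
$$v'(\tilde z-z)\le-M^j+M^j/2<-1.$$
The left side of (8) exceeds $-f(z)$, so (8) holds in this case too.

Averaging (8) shows that $\phi(z)=f(z)$, and that $\phi(\zeta)>\phi(z)+f(z)\,v'(\zeta-z)$ for every $\zeta\ne z$. The last term vanishes when $B\zeta=Bz$. This proves part 2.

*Part 3.* Split $T$ into blocks of length $\ell=\lceil4\epsilon^{-2}\log k\rceil$, and measure the fewer than $\ell$ leftover entries directly. On each block, use part 2 with $\lceil(p+\epsilon)\ell/2\rceil$ rows, and add the penalties. The total number of rows is $(p+\epsilon)k/2+o(k)$.

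The number of sign changes in a block is stochastically at most $\mathrm{Bin}(\ell,p/2)$. By Hoeffding's inequality, a block fails with probability at most $e^{-\epsilon^2\ell/2}\le k^{-2}$. The program separates over the blocks, so it fails with probability at most $1/k$.

Each block is a linear program in $(2K+1)^\ell=k^{O(1)}$ weights. Its coefficients have $O((K+1)^\ell\ell^2\log\ell)=k^{O(1)}$ bits. $\blacksquare$
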